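# Location functionals that lose no breakdown point with missing data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When responses are missing under a regression model with independent errors, their distribution can be estimated by convolving predicted values with residuals. The convolution multiplies the outliers, and the breakdown point guaranteed for plug-in location estimators falls from 0.5 to 0.293 as the missing fraction grows. We show that this loss is due to the choice of the functional. Any location functional can be corrected, by comparing it with the quartiles through a triangle wave, so that the plug-in estimator resists every fraction of outliers below 0.5 that the regression fit resists. This holds for every missing fraction. If the responses are log-concave and their distribution is consistently estimated, the correction leaves the median unchanged in large samples. We also prove that, with a positive missing fraction, monotone functionals and minimizers of monotone losses have uniform breakdown point below 0.5, and that the antisymmetric linear tests which reach 0.5 are necessarily periodic. For dispersion, the best uniform breakdown point that one functional can guarantee for all missing fractions is $(3-\sqrt5)/2$.

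**KEYWORDS** Breakdown point; convolution; location and dispersion functionals; missing at random; outlier propagation.

**MATHEMATICS SUBJECT CLASSIFICATION** 62F35

## 1. Introduction

Incomplete samples are often analyzed by filling in the missing values and then proceeding as if nothing were missing. When the sample also contains outliers, this has a side effect: one bad observation may take part in many imputed values. The purpose of this article is to determine whether this propagation of outliers must lower the breakdown point of a location estimator.

Suppose that a covariate vector $\mathbf x$ is always available, and that a response $y$, with distribution $F_0$, is observed only when an indicator $a$ equals one. Assume that $\mathrm P(a=1)>0$ and that

$$y=g(\mathbf x,\boldsymbol\beta_0)+u,\qquad u\ \text{independent of }(\mathbf x,a).\tag{1}$$

Then the responses are missing at random, and $F_0$ is the convolution of the distributions of $g(\mathbf x,\boldsymbol\beta_0)$ and $u$. Müller (2009) used this fact to estimate linear functionals of $F_0$.

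Several robust procedures are available. Bianco et al. (2010) estimated M-location parameters under symmetry assumptions. Sued and Yohai (2013), SY from now on, avoided symmetry by evaluating a robust functional at the convolution of predicted values and residuals. Their lower bound for the breakdown point is at best $1-1/\sqrt2\approx0.293$, the value familiar from the Hodges–Lehmann estimator. Statti, Sued and Yohai (2018), SSY from now on, kept the observed responses and used the convolution only for the missing ones. If $\lambda$ is the missing fraction, their bound is at best

$$e_1(\lambda)=\frac1{1+\lambda+\sqrt{1+\lambda^2}},\tag{2}$$

which decreases from 0.5 to 0.293. Later work added double protection (Molina et al. 2017) and missing covariates (Bianco et al. 2020). We know of no better breakdown bound for these plug-in estimators.

The value (2) is the contamination level at which half of the imputed sample is spoiled. Since no equivariant location functional withstands an arbitrary majority of outliers, (2) looks like a barrier. However, the spoiled values are sums, and so they are not arbitrary. We therefore ask whether a location functional, which sees only the imputed distribution, can find the clean values when they are a minority.

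The answer is yes. We construct a functional that does not depend on $\lambda$ and tolerates any fraction of outliers below one half, provided that the regression fit does. Almost three quarters of the imputed values may then be outliers. No symmetry, shape or tail assumption is needed for this result.

It matters that the estimator is a functional of the imputed distribution alone. One could prevent breakdown by forcing an estimate to stay near the median of the observed responses, but its limit would in general depend on the missing mechanism. The limit of a continuous plug-in estimator depends on $F_0$ only.

The construction draws on some known ideas. Choosing among candidates by pairwise tests goes back to Le Cam (1973) and Birgé (2006). The fact that a quarter of all pairs remain clean underlies the scale estimator $Q_n$ of Rousseeuw and Croux (1993). Our key four-point inequality is a form of the inequality of Clauser et al. (1969) for the piecewise linear correlation in Bell (1964). Periodic functions have entered robust estimation through the characteristic function, for instance in Chambers and Heathcote (1981) and Diakonikolas et al. (2026). As we will see, the cosine cannot serve as our test.

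The rest of the article is arranged as follows. Sec. 2 defines the corrected functional and Sec. 3 gives its asymptotic properties. The main result, on the breakdown point, is in Sec. 4. In Sec. 5 we show that the usual functionals cannot match it and that periodicity is necessary. Dispersion is treated in Sec. 6, and Sec. 7 concludes. All proofs are in the Supplementary material at the end.

## 2. Estimating the location of $y$

Let $(\mathbf x_i,a_i,y_i)$, $1\le i\le n$, be the sample. Put $A=\{i:a_i=1\}$, $m=\#A\ge1$ and $\eta_n=m/n$. Let $\widehat{\boldsymbol\beta}_n$ be a regression estimator computed from the cases in $A$.

Denote by $\widehat H_n$ and $\widehat K_n$ the empirical distributions of the responses $y_i$ and of the residuals $y_i-g(\mathbf x_i,\widehat{\boldsymbol\beta}_n)$, $i\in A$. Denote by $\widehat R_n$ and $\widetilde R_n$ those of $g(\mathbf x_j,\widehat{\boldsymbol\beta}_n)$, for $j\notin A$ and for $1\le j\le n$ respectively. The estimators of $F_0$ proposed in SSY and SY are

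$$\widehat F_n=\eta_n\widehat H_n+(1-\eta_n)\,\widehat R_n*\widehat K_n,\qquad \widetilde F_n=\widetilde R_n*\widehat K_n.\tag{3}$$

A location functional is a real map $T$ on distributions such that $T(F_{by+d})=bT(F_y)+d$ for all $b\ne0$ and all $d$. Fix one, for example the median, and a constant $c>0$. The correction has three steps.

**Candidates and scale.** Let $Q_F(p)$ be the midpoint of the interval $\{x:F(x-)\le p\le F(x)\}$. Put

$$z_0=T(F),\qquad z_k=Q_F(k/4),\quad k=1,2,3,$$

$$S(F)=2\min_{1\le k\le6}\{Q_F((k+1)/8)-Q_F(k/8)\}.$$

**Comparisons.** Let $\psi(x)=1-2\,\mathrm{dist}(x,2\mathbb Z)$. This is the triangle wave equal to $1$ at the even integers and to $-1$ at the odd ones. Define $\Psi_F(\mu,\mu)=0$ and

$$\Psi_F(\mu,\nu)=\mathrm E_F\left[\psi\left(\frac{y-\mu}{\nu-\mu}\right)\right],\qquad\mu\ne\nu.\tag{4}$$

Since $\psi(1-x)=-\psi(x)$, we have $\Psi_F(\nu,\mu)=-\Psi_F(\mu,\nu)$. A positive value of (4) is read as evidence for $\mu$ against $\nu$.

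**Correction.** For $1\le k\le3$ and $0\le j\le3$, let

$$d_{kj}=\begin{cases}\min\{|z_j-z_k|,\ cS(F)/\Psi_F(z_k,z_j)\}&\text{if }\Psi_F(z_k,z_j)>0,\\ |z_j-z_k|&\text{otherwise.}\end{cases}$$

Put $r_k=\max_jd_{kj}$ and $J(F)=\bigcap_{k=1}^3[z_k-r_k,z_k+r_k]$. Thus a quartile has a short interval when it clearly beats all distant candidates. The corrected functional is

$$T^\triangle(F)=\text{the point of }J(F)\text{ nearest to }T(F).\tag{5}$$

We estimate $T^\triangle(F_0)$ by $T^\triangle(\widehat F_n)$. Once $T(\widehat F_n)$ is known, this requires seven quantiles and six averages over at most $nm$ points, and no optimization.

## 3. Asymptotic properties

In this section the observations are independent copies of $(\mathbf x,a,y)$ and satisfy (1). We use two assumptions from SSY, where $\dot g$ is the gradient of $g$ in $\boldsymbol\beta$.

**A0.** $g$ is continuously differentiable in $\boldsymbol\beta$, and $\mathrm E[\sup_{\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\tau}\|\dot g(\mathbf x,\boldsymbol\beta)\|^2]<\infty$ for some $\tau>0$.

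**A1.** $\widehat{\boldsymbol\beta}_n\to\boldsymbol\beta_0$ almost surely (a.s.).

By Theorem 1 of SSY, A0 and A1 imply that $\widehat F_n$ converges weakly to $F_0$ a.s. We call $F$ *regular* if its seven octiles are unique and $S(F)>0$. Every continuous distribution whose support is an interval is regular.

**Theorem 1.** *(a) $J(F)$ is nonempty for every $F$, and $T^\triangle$ is a location functional. (b) If $F_0$ is regular and $T$ is weakly continuous at $F_0$, then so is $T^\triangle$. If A0 and A1 also hold, then $T^\triangle(\widehat F_n)\to T^\triangle(F_0)$ a.s.*

The correction is inactive at any $F$ for which

$$\max_{1\le k\le3}|z_k-z_0|\,\Psi_F(z_k,z_0)<cS(F).\tag{6}$$

**Theorem 2.** *Assume A0 and A1, that $F_0$ is regular, and that $T$ is weakly continuous at $F_0$.*

*(a) If $F_0$ satisfies (6), then $T^\triangle=T$ on a weak neighborhood of $F_0$. Hence, a.s., $T^\triangle(\widehat F_n)=T(\widehat F_n)$ for all large $n$.*

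*(b) Whether or not (6) holds, suppose that $\mathrm E|y|<\infty$ and that $\widehat{\boldsymbol\beta}_n$, $T(\widehat F_n)$ and the octiles of $\widehat F_n$ are $\sqrt n$-consistent. Then $T^\triangle(\widehat F_n)-T^\triangle(F_0)=O_P(n^{-1/2})$.*

In case (a), the normal limits in Theorems 2 and 3 of SSY carry over with the same variances whenever they hold for $T$. At a given regular distribution, (6) holds for all large $c$. The next lemma gives values of $c$ that serve for whole families.

**Lemma 1.** *A regular $F$ satisfies (6) in each of the following cases.*

*(a) $F$ has a log-concave density, $T$ is the median and $c\ge1$.*

*(b) $F$ has a log-concave density, $z_1\le T(F)\le z_3$ and $c\ge4$.*

*(c) $y-T(F)$ has a nonnegative characteristic function and $c>0$.*

Cases (a) and (b) allow skewness. Case (c) covers the normal, Laplace and Student distributions, including the Cauchy.

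## 4. Breakdown point

We use the finite sample breakdown point (FSBP) of Donoho and Huber (1983), as adapted in SY. Given a sample $\mathbf W$, let $\mathcal W_{ts}$ be the set of samples obtained by altering at most $t$ cases, at most $s$ of them in $A$, with the indicators $a_i$ kept fixed. The FSBP is the least value of $\max(t/n,s/m)$ for which the estimator is unbounded on $\mathcal W_{ts}$.

We also need a version for functionals. Let $0\le\eta\le1$ and $\lambda=1-\eta$, and let $I$ be a compact interval, possibly a single point. Denote by $\mathcal F(\eta,\varepsilon,I)$ the set of distributions $F=\eta H+\lambda R*K$ with

$$H=p_1H^c+q_1H^o,\qquad K=p_1K^c+q_1K^o,\qquad R=p_0R^c+q_0R^o,\tag{7}$$

$$p_i=1-q_i\in[0,1],\qquad q_1\le\varepsilon,\qquad\eta q_1+\lambda q_0\le\varepsilon,\tag{8}$$

where the clean parts $H^c$ and $R^c*K^c$ are supported in $I$. The outlier distributions $H^o$, $K^o$ and $R^o$ are arbitrary, since both responses and covariates may be altered.

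The *uniform breakdown point* $\varepsilon^*_\eta(T)$ is the supremum of the $\varepsilon$ such that $T$ is bounded on $\mathcal F(\eta,\varepsilon,I)$ for every $I$. For $\eta=1$ this is the uniform asymptotic breakdown point of SY. The cases $\eta=\eta_n$ and $\eta=0$ correspond to $\widehat F_n$ and $\widetilde F_n$. Put

$$G(\varepsilon)=(1-\varepsilon)(1-\lambda\varepsilon).$$

**Lemma 2.** *Let $F\in\mathcal F(\eta,\varepsilon,I)$, where $\varepsilon<1/2$ and $I$ has length $\ell$. Then*

*(a) $F(I)\ge G(\varepsilon)>1/4$;*

*(b) $\Psi_F(\mu,\nu)\ge G(2\varepsilon)-2\ell/|\nu-\mu|$ for all $\mu\in I$ and $\nu\ne\mu$.*

Part (a) is the count behind the bound of SSY, since (2) solves $G(\varepsilon)=1/2$. It also shows that one of the three quartiles lies in $I$. Part (b) says that this quartile beats every distant competitor, because $G(2\varepsilon)>0$ for all $\varepsilon<1/2$. This leads to the main result.

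**Theorem 3.** *Let $T$ be any location functional and let $c>0$.*

*(a) For every $\eta\in[0,1]$, $\varepsilon<1/2$ and $F\in\mathcal F(\eta,\varepsilon,I)$, with $I$ of length $\ell$,*

$$\mathrm{dist}(T^\triangle(F),I)\le\frac{2(1+c)\,\ell}{(1-2\varepsilon)(1-2\lambda\varepsilon)}.\tag{9}$$

*(b) $\varepsilon_\eta^*(T^\triangle)=1/2$ for every $\eta\in[0,1]$, and no location functional has a larger value.*

*(c) Suppose that each $g(\mathbf x,\cdot)$ is bounded on bounded sets. Let $\varepsilon_1$ be a lower bound for the FSBP of $\widehat{\boldsymbol\beta}_n$ at the complete cases of $\mathbf W$. Then $T^\triangle(\widehat F_n)$ and $T^\triangle(\widetilde F_n)$ both have FSBP at least $\min(\varepsilon_1,1/2)$ at $\mathbf W$.*

**Remark 1.** The value $\min(\varepsilon_1,1/2)$ is what the bound of SSY gives, at best, as the missing fraction tends to zero. Here it holds for every missing fraction. Moreover, (9) does not involve $n$, so it also bounds the asymptotic bias.

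**Remark 2.** The result depends on there being only two factors in the convolution. Write $\delta_w$ for the point mass at $w$, and let $q=\sqrt2-1$, $p=1-q$ and $\eta=q^2/(1+q^2)$. The distribution

$$\eta(p\delta_0+q\delta_{-M})+\lambda(p\delta_0+q\delta_M)^{*3}$$

has masses proportional to $q^3,\ p^3+pq^2,\ 3p^2q,\ 3pq^2,\ q^3$ at $-M,0,M,2M,3M$. Since $p^2=2q^2$, it is symmetric about $M$, so every location functional takes the value $M$. With three factors and this $\eta$, no breakdown point above $\sqrt2-1$ is possible.

## 5. Comparison with other functionals

### 5.1. Monotone functionals and monotone losses

Since (2) is a lower bound, one might hope that a familiar functional already attains 1/2. The following elementary bounds exclude this.

**Theorem 4.** *Let $T$ be a location functional.*

*(a) If $T$ is nondecreasing in the stochastic order, then $\varepsilon_\eta^*(T)\le e_1(\lambda)$.*

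*(b) Suppose that, for each finitely supported $F$, $T(F)$ minimizes $\mathrm E_F[\rho_F(|y-\mu|)]$ over $\mu$, for some nondecreasing real function $\rho_F$ with $\rho_F(0)=0<\rho_F(v)$ for $v>0$. Then*

$$\varepsilon_\eta^*(T)\le e_2(\lambda)=\frac1{1+\lambda+\sqrt{1-\lambda+\lambda^2}}.$$

*Both bounds are below $1/2$ when $\lambda>0$.*

Part (a) covers the location measures of Bickel and Lehmann (1975), such as the median and the trimmed means. In (b) the loss may depend on $F$ in any way, so M-, S- and MM-functionals are covered with any auxiliary scale. The proof of (b) uses only equivariance under positive rescaling. Table 1 gives some values.

**Table 1.** Uniform breakdown points.

| Missing fraction $\lambda$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Monotone functionals, at most | 0.500 | 0.438 | 0.382 | 0.333 | 0.293 |
| M-, S- and MM-functionals, at most | 0.500 | 0.465 | 0.423 | 0.377 | 0.333 |
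| $T^\triangle$ | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |

For an example, take $\lambda=1/2$ and $H=R=K=0.55\,\delta_0+0.45\,\delta_M$. Then $F$ has masses $0.42625$, $0.4725$ and $0.10125$ at $0$, $M$ and $2M$. Both its median and its mode equal $M$. However,

$$\Psi_F(0,M)=0.42625-0.4725+0.10125>0,$$

and the corrected median is $0$. The sums of two outliers, located at $2M$, count in favor of the clean value.

### 5.2. Periodicity is necessary

Suppose that we decide between the centers $0$ and $1$ by the sign of $\mathrm E_F[\varphi(y)]$, where $\varphi(1-x)=-\varphi(x)$, so that both centers are treated alike. With complete data, the sign test $\varphi(x)=\mathrm{sign}(1/2-x)$ is correct under any contamination below one half. Any positive missing fraction forces a different kind of test.

**Theorem 5.** *Let $\eta<1$, and let $\varphi$ be a bounded Borel function with $\varphi(0)=1$ and $\varphi(1-x)=-\varphi(x)$. The following are equivalent.*

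*(i) $\mathrm E_F[\varphi(y)]\ge0$ for all $\varepsilon<1/2$ and all $F\in\mathcal F(\eta,\varepsilon,\{0\})$.*

*(ii) The function $\rho=(1-\varphi)/2$ is even and subadditive.*

*Any such $\varphi$ has period 2 and is not differentiable at $0$. The only one with Lipschitz constant at most 2 is $\psi$.*

In particular, $\cos(\pi x)$ cannot replace $\psi$.

## 6. Dispersion functionals

A dispersion functional is a map $D\ge0$ with $D(F_{by+d})=|b|D(F_y)$. It can also break down by approaching zero. Let $\mathcal G(\eta,\varepsilon,b)$ be the set of distributions $\eta H+\lambda R*K$ that satisfy (7) and (8), with $H^c$, $K^c$ and $R^c$ having densities bounded by $b$.

Define $\varepsilon^*_\eta(D)$ as the supremum of the $\varepsilon$ such that $D$ is bounded on each $\mathcal F(\eta,\varepsilon,I)$ and bounded away from zero on each $\mathcal G(\eta,\varepsilon,b)$. Let $D_\alpha(F)$ be the infimum of the lengths of the intervals with probability at least $\alpha$.

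**Theorem 6.** *(a) For each $\eta\in[0,1]$, the maximum of $\varepsilon_\eta^*(D)$ over dispersion functionals is $1/2$, and it is attained by $D_{(1+\eta)/4}$. (b) With $\gamma=(3-\sqrt5)/2\approx0.382$,*

$$\max_D\ \inf_{0<\eta\le1}\varepsilon_\eta^*(D)=\gamma,$$

*and the maximum is attained by $D_\gamma$.*

Thus one location functional is optimal for all missing fractions at once, while no dispersion functional is.

## 7. Conclusions

The propagation of outliers in (3) need not cost any breakdown point in location estimation. The corrected functional (5) attains the uniform value 1/2 for every missing fraction. Under the conditions of Theorem 2(a), it has the same target and the same asymptotic distribution as the original functional.

When (6) fails, $T^\triangle(F_0)$ is still a location parameter of $y$, but it may differ from $T(F_0)$. In that case we have obtained a rate of convergence and not a limit distribution. We have not studied finite sample mean squared errors, and we do not know whether the divergence of (9) as $\varepsilon\to1/2$ can be avoided.

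## Supplementary material: proofs

Throughout, $\Delta_F(\mu,\nu)=|\nu-\mu|\Psi_F(\mu,\nu)$ and $B_q=(1-q)\delta_0+q\delta_1$.

**Proof of Theorem 1.** (a) Take $j,k\in\{1,2,3\}$. By antisymmetry we may assume that $\Psi_F(z_k,z_j)\le0$. Then $r_k\ge|z_j-z_k|$, so $z_j$ belongs to the $k$th interval as well as to the $j$th. Compact intervals that meet pairwise have a common point, so $J(F)\ne\emptyset$.

Under $y\mapsto by+d$, the candidates undergo the same map, with $z_1$ and $z_3$ exchanged if $b<0$. The scale $S$ is multiplied by $|b|$ and the comparisons are unchanged. Hence $T^\triangle$ is equivariant.

(b) When $S=S(F)>0$,

$$d_{kj}=\frac{cS\,|z_j-z_k|}{\max\{cS,\Delta_F(z_k,z_j)\}}.\tag{10}$$

Moreover,

$$T^\triangle(F)=\max\Big\{\max_k(z_k-r_k),\ \min\big[z_0,\min_k(z_k+r_k)\big]\Big\}.$$

So, on $\{S>0\}$, $T^\triangle(F)$ is a locally Lipschitz function of the vector $V(F)$ formed by $S$, the $z_j$ and the $\Delta_F(z_k,z_j)$. It suffices to show that $V$ is weakly continuous at $F_0$.

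Unique quantiles are weakly continuous, which settles $S$ and the $z_j$. The function $\Delta_F(\mu,\nu)$ is jointly continuous in $(F,\mu,\nu)$. At $\mu=\nu$ this follows from $|\Delta_F(\mu,\nu)|\le|\nu-\mu|$. At $\mu\ne\nu$ it follows from tightness, because the integrands in (4) are bounded by one and converge uniformly on compact sets. ∎

**Proof of Theorem 2.** (a) By continuity of $V$, both (6) and $S>0$ hold near $F_0$. There, (10) gives $d_{k0}=|z_0-z_k|$ for all $k$, so $z_0\in J(F)$.

(b) It suffices to show that $V(\widehat F_n)-V(F_0)=O_P(n^{-1/2})$. Only the coordinates $\Delta$ need attention.

Let $\bar F_n$ be $\widehat F_n$ computed with $\boldsymbol\beta_0$ in place of $\widehat{\boldsymbol\beta}_n$, and let $M_i$ be the supremum of $\|\dot g(\mathbf x_i,\cdot)\|$ over the ball in A0. When $\widehat{\boldsymbol\beta}_n$ is in that ball, the imputed value formed from cases $i$ and $j$ differs from its counterpart in $\bar F_n$ by at most $\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0\|(M_i+M_j)$. Thus $\mathrm E_{\widehat F_n}h-\mathrm E_{\bar F_n}h=O_P(n^{-1/2})$ for each Lipschitz function $h$. Next,

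$$\eta_n\mathrm E_{\bar F_n}h=\frac1{n^2}\sum_{i,j}a_i\big\{a_jh(y_j)+(1-a_j)h(g(\mathbf x_j,\boldsymbol\beta_0)+u_i)\big\}.$$

By (1), the terms with $i\ne j$ have mean $\mathrm P(a=1)\mathrm E_{F_0}h$. For bounded $h$, the right side has bias and variance $O(1/n)$. For $h(y)=|y|$, its mean is at most $\mathrm E|y|$. Since $\eta_n-\mathrm P(a=1)=O_P(n^{-1/2})$, we obtain, for each bounded Lipschitz $h$,

$$\mathrm E_{\widehat F_n}h-\mathrm E_{F_0}h=O_P(n^{-1/2}),\qquad\mathrm E_{\widehat F_n}|y|=O_P(1).\tag{11}$$

Let $\mu,\nu$ be two candidates at $F_0$, and let $\widehat\mu,\widehat\nu$ be their estimates. If $\mu=\nu$, use $|\Delta_{\widehat F_n}(\widehat\mu,\widehat\nu)|\le|\widehat\nu-\widehat\mu|$. If $\mu\ne\nu$, there is a constant $C$ such that, with probability tending to one,

$$|\Psi_{\widehat F_n}(\widehat\mu,\widehat\nu)-\Psi_{\widehat F_n}(\mu,\nu)|\le C(1+\mathrm E_{\widehat F_n}|y|)(|\widehat\mu-\mu|+|\widehat\nu-\nu|).$$

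Now apply (11) with $h(y)=\psi((y-\mu)/(\nu-\mu))$. ∎

**Proof of Lemma 1.** Let $f$ be a log-concave density and $M=\sup f<\infty$. Consecutive octiles are at least $1/(8M)$ apart, so $S(F)\ge1/(4M)$.

The integral of $\psi$ over any interval is at most $1/2$ in absolute value. The sets $\{f>v\}$ are intervals, so integrating over $0<v<M$ gives

$$|\Delta_F(\mu,\nu)|\le M(\nu-\mu)^2/2.$$

Both $F$ and $1-F$ are log-concave (Prékopa 1973). Hence, inside the support, $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. It follows that $f(x)\ge f(x_0)F(x)$ for $x\le x_0$, and $f(x)\ge f(x_0)(1-F(x))$ for $x\ge x_0$. Therefore $f\ge M\min(F,1-F)$, and

$$z_2-z_1=\int_{1/4}^{1/2}\frac{dp}{f(Q_F(p))}\le\frac{\ln2}M.$$

The same bound holds for $z_3-z_2$. In case (a), the left side of (6) is thus at most $(\ln2)^2/(2M)<1/(4M)$. In case (b), it is at most four times as large.

For (c), let $\phi$ be the characteristic function of $y-z_0$. The Fourier series of $\psi$ gives, for $z_k\ne z_0$,

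$$\Psi_F(z_0,z_k)=\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac1{j^2}\,\phi\left(\frac{j\pi}{z_k-z_0}\right)\ge0.$$

By antisymmetry, the left side of (6) is at most zero. ∎

**Proof of Lemma 2.** For $k\in\{1,2\}$, (8) gives

$$(1-kq_1)(1-k\lambda q_0)\ge(1-kq_1)(1-k\varepsilon+k\eta q_1)\ge G(k\varepsilon).\tag{12}$$

Indeed, the middle term is concave in $q_1\in[0,\varepsilon]$, and its endpoint values are $1-k\varepsilon$ and $G(k\varepsilon)$. Since $F(I)\ge\eta p_1+\lambda p_0p_1=(1-q_1)(1-\lambda q_0)$ and $G(\varepsilon)\ge(1-\varepsilon)^2$, part (a) follows.

For (b), let $\rho=(1-\psi)/2$, the distance to $2\mathbb Z$. It has the following properties:

$$\rho\text{ is even and subadditive},\qquad\rho(x\pm1)=1-\rho(x),\qquad0\le\rho\le1.\tag{13}$$

Let $\xi_0,\xi_1,\zeta_0,\zeta_1$ be independent, with distributions $R^c,R^o,K^c,K^o$. Put $v_{ij}=(\xi_i+\zeta_j-\mu)/(\nu-\mu)$ and $X_{ij}=\mathrm E[\rho(v_{ij})]$. We have the identity

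$$v_{11}=(v_{10}+1)+(v_{01}-1)-v_{00}.$$

By (13), $\rho(v_{11})\le2-\rho(v_{10})-\rho(v_{01})+\rho(v_{00})$. Taking expectations yields the four-point inequality

$$X_{10}+X_{01}+X_{11}\le2+X_{00}.\tag{14}$$

In $R*K$, the three terms on the left have weights $q_0p_1$, $p_0q_1$ and $q_0q_1$. As $q_1<p_1$, each weight is at least $\omega=q_1\min(p_0,q_0)$. Apply (14) with weight $\omega$, and the bound $X_{ij}\le1$ to what remains. This gives

$$\mathrm E_{R*K}\left[\rho\left(\frac{y-\mu}{\nu-\mu}\right)\right]\le p_0p_1X_{00}+\omega(2+X_{00})+(1-p_0p_1-3\omega)=1-(p_0p_1+\omega)(1-X_{00}).$$

Let $e=\ell/|\nu-\mu|$. On $I$ the integrand is at most $e$. Hence $X_{00}\le e$, and the expectation under $H$ is at most $1-p_1(1-e)$. With $w=\eta p_1+\lambda(p_0p_1+\omega)\le1$, we conclude that

$$\Psi_F(\mu,\nu)\ge1-2\{1-w(1-e)\}\ge2w-1-2e.$$

If $q_0\le1/2$, then $\omega=q_0q_1$, and $2w-1=(1-2q_1)(1-2\lambda q_0)\ge G(2\varepsilon)$ by (12). If $q_0>1/2$, then $\omega=p_0q_1$ and $w=\eta p_1+\lambda p_0\ge1-\varepsilon$. In this case $2w-1\ge1-2\varepsilon\ge G(2\varepsilon)$. ∎

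**Proof of Theorem 3.** (a) Write $I=[b_1,b_2]$. By Lemma 2(a), the open interval $(F(b_1-),F(b_2))$ has length greater than $1/4$. It therefore contains some $k/4$ with $k\in\{1,2,3\}$, and two consecutive members of $\{1/8,\dots,7/8\}$. For any $p$ in this interval, all $p$-quantiles lie in $I$. Hence $z_k\in I$ and $S(F)\le2\ell$.

Put $\kappa=G(2\varepsilon)$ and $C=2(1+c)\ell/\kappa$. If $|z_j-z_k|\le C$, then $d_{kj}\le C$. Otherwise, Lemma 2(b) gives

$$\Psi_F(z_k,z_j)\ge\kappa-\frac\kappa{1+c}=\frac{c\kappa}{1+c}>0,$$

so that $d_{kj}\le(1+c)S(F)/\kappa\le C$. Thus $r_k\le C$. Since $T^\triangle(F)\in[z_k-r_k,z_k+r_k]$, (9) follows.

(b) Part (a) gives $\varepsilon^*_\eta(T^\triangle)\ge1/2$. For the converse, note that $\mathcal F(\eta,\varepsilon,\{0\})$ is invariant under rescaling. A scale equivariant functional that is bounded on this set must therefore vanish on it. So, for any location or dispersion functional $U$,

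$$U(F)\ne0\ \text{ for some }F\in\mathcal F(\eta,\varepsilon,\{0\})\quad\Longrightarrow\quad\varepsilon_\eta^*(U)\le\varepsilon.\tag{15}$$

Taking $H=K=B_{1/2}$ and $R=\delta_0$ shows that $B_{1/2}\in\mathcal F(\eta,1/2,\{0\})$. By symmetry, every location functional equals $1/2$ at $B_{1/2}$.

(c) Let $\varepsilon=\max(t/n,s/m)<\min(\varepsilon_1,1/2)$. On $\mathcal W_{ts}$, $\widehat{\boldsymbol\beta}_n$ stays in a bounded set. Hence there is an $L$ such that, for all $\boldsymbol\beta$ in that set, the original data satisfy

$$|g(\mathbf x_j,\boldsymbol\beta)+y_i-g(\mathbf x_i,\boldsymbol\beta)|\le L,\qquad i\in A,\quad1\le j\le n.$$

Taking $j=i$ shows that $|y_i|\le L$ as well.

Given a sample in $\mathcal W_{ts}$, split each empirical distribution in (3) into its unaltered and altered cases. If $\widehat R_n$ has no unaltered case, take $R^c$ to be the point mass at $g(\mathbf x_1,\widehat{\boldsymbol\beta}_n)$, with the original $\mathbf x_1$. This shows that $\widehat F_n\in\mathcal F(\eta_n,\varepsilon,[-L,L])$ and $\widetilde F_n\in\mathcal F(0,\varepsilon,[-L,L])$. By (a), both estimators are bounded on $\mathcal W_{ts}$. ∎

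**Proof of Theorem 4.** The distribution $F_q=\eta B_q+\lambda B_q*B_q$ belongs to $\mathcal F(\eta,q,\{0\})$. Its masses at $0,1,2$ are

$$m_0=G(q),\qquad m_1=\eta q+2\lambda q(1-q),\qquad m_2=\lambda q^2.$$

(a) For $q=e_1(\lambda)$ we have $m_0=1/2$, so $F_q$ is stochastically at least as large as $B_{1/2}$. Hence $T(F_q)\ge1/2$, and (15) applies.

(b) The polynomial $m_0-m_1=1-2(1+\lambda)q+3\lambda q^2$ changes sign from positive to negative at $q=e_2(\lambda)$. For $q$ slightly larger and $F=F_q$, the loss at $0$ exceeds the loss at $1$ by

$$m_1\rho_F(1)+m_2\rho_F(2)-(m_0+m_2)\rho_F(1)\ge(m_1-m_0)\rho_F(1)>0.$$

So $T(F_q)\ne0$. Apply (15) and let $q\downarrow e_2(\lambda)$.

Finally, for $\lambda>0$ we have $1+\lambda^2>1-\lambda+\lambda^2>(1-\lambda)^2$, whence $e_1(\lambda)<e_2(\lambda)<1/2$. ∎

**Proof of Theorem 5.** Assume (i). Take $H=B_q$, $R=(1-q)\delta_0+q\delta_v$ and $K=(1-q)\delta_0+q\delta_w$, and let $q\uparrow1/2$. Since $\mathrm E_H\varphi=1-2q\to0$ and $\lambda>0$,

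$$1+\varphi(v)+\varphi(w)+\varphi(v+w)\ge0\qquad\text{for all }v,w.\tag{16}$$

With $v=1$, this reads $\varphi(w)\ge-\varphi(1+w)=\varphi(-w)$. As $w$ is arbitrary, $\varphi$ is even. Consequently $\varphi(x+1)=-\varphi(x)$, and $\varphi$ has period 2. Applying (16) to $v+1$ and $w+1$ gives $1-\varphi(v)-\varphi(w)+\varphi(v+w)\ge0$, which is the subadditivity of $\rho$.

Conversely, assume (ii). Then $2\rho(x)\ge\rho(0)=0$. Together with evenness and $\rho(1-x)=1-\rho(x)$, this yields (13). The proof of Lemma 2(b) now applies with $\mu=0$, $\nu=1$ and $e=0$, and gives $\mathrm E_F\varphi\ge G(2\varepsilon)>0$.

By subadditivity, $k\rho(1/k)\ge\rho(1)=1$ for all positive integers $k$. An even function that is differentiable at $0$ has derivative zero there, so $\rho$ is not differentiable at $0$.

If $\varphi$ has Lipschitz constant at most 2, then $\rho(0)=0$ and $\rho(1)=1$ force $\rho(x)=x$ on $[0,1]$. Evenness and periodicity then give $\varphi=\psi$. ∎

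**Proof of Theorem 6.** Let $\varepsilon<1/2$ and $F\in\mathcal G(\eta,\varepsilon,b)$. Each component of $F$ with at least one clean factor has a density bounded by $b$. The remaining mass is

$$q_1(\eta+\lambda q_0)\le q_1(\eta+\varepsilon-\eta q_1)\le\varepsilon(\eta+\lambda\varepsilon),$$

because the middle term is nondecreasing in $q_1\in[0,1/2]$. Hence $D_\alpha(F)\ge\{\alpha-\varepsilon(\eta+\lambda\varepsilon)\}/b$. Together with Lemma 2(a), this shows that $\varepsilon_\eta^*(D_\alpha)\ge\varepsilon$ whenever

$$\varepsilon(\eta+\lambda\varepsilon)<\alpha\le G(\varepsilon).\tag{17}$$

The left side of (17) increases strictly in $\varepsilon$, the right side decreases, and both equal $(1+\eta)/4$ at $\varepsilon=1/2$. This gives the lower bound in (a). Since $(1-\gamma)^2=\gamma$, (17) also holds with $\alpha=\gamma$ for all $\varepsilon<\gamma$ and all $\eta$. This gives the lower bound in (b).

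For the upper bounds, let $N_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon N(0,1)$ and

$$F=\eta N_\varepsilon+\lambda N_\varepsilon*N_\varepsilon\in\mathcal F(\eta,\varepsilon,\{0\}).$$

When $\varepsilon=1/2$, regarding the normal components as clean shows that $F\in\mathcal G(\eta,1/2,1)$ as well. If $\varepsilon_\eta^*(D)>1/2$, then $D(F)>0$, which contradicts (15). This proves (a).

Finally, suppose that $\inf_{0<\eta\le1}\varepsilon_\eta^*(D)>\varepsilon>\gamma$. Since $(1-\varepsilon)^2<\varepsilon$, we can choose $\eta>0$ so small that $G(\varepsilon)\le\varepsilon$. The distribution $F$ above is then a mixture of $\delta_0$, with weight $G(\varepsilon)$, and a distribution with density bounded by one. Hence $F\in\mathcal G(1,\varepsilon,1)$, and $D(F)>0$. This again contradicts (15). ∎
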